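# Optimal Estimation of Dense Binary Networks at Every Temperature: Reduction to a Symmetry-Constrained Gaussian Graphical Model

Claude

*Autonomous unpublished manuscript*

We consider the estimation of a dense Ising network with randomly colored edges from a sample whose size is proportional to the number $p$ of variables. We give an algorithm that uses $O(p^3)$ operations, samples the posterior distribution of the network in normalized Wasserstein distance, and attains the Bayes risk to any prescribed accuracy. The result holds at every temperature. In the spin glass phase it is proved under the vanishing perturbation customary in that theory. The algorithm clusters the observations and fits a Gaussian graphical model whose edge parameters are constrained to be equal across clusters. Its analysis rests on a proof, at all temperatures, of the Thouless–Anderson–Palmer formula for the covariance matrix.

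**Key Words:** Bayes risk; Composite likelihood; Concentration matrix; Inverse Ising problem; Linear response; Sherrington–Kirkpatrick model.

## 1. INTRODUCTION

The likelihood of a large dense network is expensive to compute, and it is often replaced by the product of the full conditional likelihoods (Besag 1974). Gao and Massam (2015) used this composite likelihood for the RCON models of Højsgaard and Lauritzen (2008), in which entries of the concentration matrix with the same color are equal. They accepted some loss of efficiency in exchange for speed. For Gaussian variables the loss can be avoided at the price of inverting matrices. For binary variables the likelihood contains a sum of $2^p$ terms, and it is not clear that any fast method can be as accurate as the likelihood allows.

We study this question in a binary version of the simulation design of Gao and Massam. Edges are assigned to color classes at random, and we let the edge parameters vary within each class. The resulting distribution is the Sherrington–Kirkpatrick (SK) model, with an inverse temperature $\beta$ that measures the size of the parameters. When $\beta>1$ the model is a spin glass, and no stable algorithm can simulate from it (El Alaoui, Montanari, and Sellke 2022). This is a serious obstacle to Monte Carlo evaluation of the score.

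In this article, we show that no accuracy need be given up. The score of the Ising model is asymptotically that of an explicit RCON model, built from one copy of the network for each cluster of observations. A Langevin algorithm for this Gaussian model reproduces the exact posterior. For $\beta\le1$ the result concerns the pairwise model itself. For $\beta>1$ it requires that the observations do form clusters, which we verify when higher-order interactions of vanishing strength are present.

Polynomial-time learning of the SK model at low temperature was established by Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025). They give polynomial sample bounds, not the optimal risk. For proportional sample sizes, Berg (2017) and Bachschmid-Romano and Opper (2017) used nonrigorous methods to optimize nodewise estimators at high temperature. Estimation by linear response goes back to Kappen and Rodríguez (1998) and Tanaka (1998). The idea of clustering the observations first is due to Nguyen and Berg (2012), and Bayesian sampling with approximate scores was explored by Murray and Ghahramani (2004). These proposals came without optimality theorems.

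The equations of Thouless, Anderson, and Palmer (1977, henceforth TAP) for the *means* are known at low temperature in generic models (Auffinger and Jagannath 2019). The corresponding formula for the *covariance* was proved for $\beta<1$ by Brennecke et al. (2024); see also El Alaoui and Gaitonde (2024). To our knowledge, neither that formula for $\beta>1$ nor a fast Bayes-optimal estimator was available. Like El Alaoui, Montanari, and Sellke, we combine the TAP equations with stochastic localization. There are two new steps. We obtain the covariance from the quadratic variation of the error in the TAP equations. We then show that controlling the score in trace norm, at the true parameter only, determines the posterior.

Section 2 describes the model and recalls some spin glass theory. Section 3 gives the algorithm and the theorems, and Section 4 discusses their scope. Proofs are in the Appendix.

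## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. A Lipschitz function applied to symmetric matrices is Lipschitz in $\|\cdot\|_F$ with the same constant.

### 2.1 Colored Binary Networks

To the edges $e=(i,j)$ of the complete graph on $p$ vertices, attach independent and identically distributed pairs $(c_e,w_e)$. The color $c_e$ takes finitely many values and is observed. The parameter $w_e$ is unknown. Given $c_e=c$, it has a known density $e^{-V_c}$ with $V_c\in C^2$. We assume

$$0<\kappa_0\le V_c''\le\kappa_1,\qquad Ew_e=0,\qquad Ew_e^2=\beta^2 .$$

The main example is $w_e\sim N(\theta_{c_e},\sigma^2)$. A single color gives the classical SK model.

Let $J$ be the symmetric matrix with zero diagonal and $J_{ij}=w_e/\sqrt p$. Since $w_e$ is sub-Gaussian, $\|J\|\to2\beta$ in $L^2$. On $\{-1,1\}^p$, define

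$$\mu(x)=\frac{e^{H(x)}}{\mathcal Z},\qquad H(x)=\sum_{i<j}J_{ij}x_ix_j+\varepsilon_pU(x). \tag{1}$$

Here $\varepsilon_p\to0$, the choice $\varepsilon_p=0$ is allowed, and

$$U(x)=\sum_{k\ge3}2^{-k}p^{-(k-1)/2}\sum_{i_1,\dots,i_k}g_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}$$

has independent standard normal coefficients, independent of the edges. We call $(J,U)$ the disorder. Averages under $\mu$ are written $\langle\cdot\rangle$, and $\Sigma(J)=\langle xx^T\rangle$.

The data $\mathcal D$ consist of the colors and of $n$ independent draws $x^1,\dots,x^n$ from $\mu$, where $n/p\to\alpha\in(0,\infty)$. Put $S=n^{-1}\sum_kx^k(x^k)^T$. The Bayes risk is

$$\mathcal R_p=p^{-1}E\|J-E(J\mid\mathcal D)\|_F^2 .$$

No estimator has smaller risk, whatever its running time.

### 2.2 The Parisi Measure

Let $R(x,x')=x\cdot x'/p$ denote the overlap. For a probability measure $\zeta$ on $[0,1]$, write $\zeta(q)=\zeta([0,q])$ and let $\Phi$ solve

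$$\Phi_q+\tfrac{\beta^2}{2}\{\Phi_{zz}+\zeta(q)\Phi_z^2\}=0,\qquad\Phi(1,z)=\log\cosh z. \tag{2}$$

The function $\Phi$ is even and convex in $z$. The functional $\log2+\Phi(0,0)-\frac{\beta^2}2\int_0^1q\zeta(q)\,dq$ has a unique minimizer (Auffinger and Chen 2015a). From now on $\zeta$ is this minimizer, $\mathcal P$ is the minimum, and $q_*$ is the largest point of the support of $\zeta$. For $\beta\le1$, $q_*=0$. Define

$$dZ_q=\beta^2\zeta(q)\Phi_z(q,Z_q)\,dq+\beta\,dB_q,\quad Z_0=0,\qquad\Gamma(q)=E\,\Phi_z(q,Z_q)^2,$$

where $B$ is a Brownian motion. We use four known facts, stated for normal $w_e$.

**(F1)** If $\varepsilon_p=0$, then $p^{-1}E\log\mathcal Z\to\mathcal P$ (Talagrand 2006).

**(F2)** $\Gamma(q_*)=q_*$ and $\beta^2E\,\Phi_{zz}(q_*,Z_{q_*})^2\le1$ (Auffinger and Chen 2015b).

**(F3)** Let $\varepsilon_p=0$, and let $q\ge q_*$ be a possible value of $R$. For every real $\lambda$,

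$$\frac1pE\log\!\!\sum_{R(x,x')=q}\!\!e^{H(x)+H(x')}\le2\log2+\Psi_\lambda(0,0)-\lambda q-\beta^2\!\int_0^1s\zeta(s)\,ds .$$

Here $\Psi_\lambda$ solves the equation in (2) on $[0,q]$, with $\zeta/2$ in place of $\zeta$ and with

$$\Psi_\lambda(q,z)=\log(\cosh^2\!z\cosh\lambda+\sinh^2\!z\sinh\lambda)+\beta^2(1-q).$$

This is a special case of the Guerra–Talagrand bound (Talagrand 2006; Chen 2017).

**(F4)** Hold $\varepsilon_p=\varepsilon>0$ fixed, and let $x,x^1,x^2,\dots$ be independent draws from $\mu$. The law of $R(x,x^1)$ converges to the Parisi measure $\zeta_\varepsilon$ of the mixed model (1). For continuous $g$ and uniformly bounded $f=f(x,x^1,\dots,x^K)$, the Ghirlanda–Guerra identities hold: with $g_l=g(R(x,x^l))$,

$$Efg_{K+1}=\frac1{K+1}\Big\{Ef\,Eg_1+\sum_{l=1}^KEfg_l\Big\}+o(1)$$

(Panchenko 2013, sec. 3.7).

These facts extend to our $w_e$. Lindeberg replacement changes the free energies in (F1) and (F3), and that of the mixed model, by $O(p^{-1/2})$, uniformly in the constraint (Carmona and Hu 2006). The proof of (F4) uses only the convergence, concentration, and differentiability of the free energy, and integration by parts in the terms of degree $k\ge3$. These terms remain Gaussian, and $1,q^3,q^4,\dots$ span a dense subspace of $C[-1,1]$.

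The following condition says that a typical observation lies in a cluster of nonvanishing probability.

**Condition (C).** For every $\delta>0$, with $x\sim\mu$, the sequence $1/\mu\{x':|R(x,x')|>q_*-\delta\}$ is bounded in probability.

**Proposition 1.** *If $\beta\le1$, then (C) holds for every sequence $\varepsilon_p\to0$, including $\varepsilon_p=0$. For every $\beta$, (C) holds if $\varepsilon_p$ decreases through $1,\frac12,\frac13,\dots$ slowly enough.*

## 3. ESTIMATION THROUGH AN RCON MODEL

### 3.1 The RCON Approximation

Fix $\delta>0$ and an integer $K$. For $x\in\{-1,1\}^p$, let

$$A(x)=\{l\le K:|R(x,x^l)|>q_*-\delta\},\qquad\hat m(x)=\frac{1}{1+\#A(x)}\sum_{l\in A(x)}s_lx^l,$$

where $s_l$ is the sign of $R(x,x^l)$, taken to be $1$ at zero. The map $\hat m$ takes at most $3^K$ values, all in $(-1,1)^p$. Observations with the same value form a cluster.

For $m\in(-1,1)^p$, put $\Lambda(m)=\operatorname{diag}(1-m_i^2)$, $\chi(m)=1-|m|^2/p$, and

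$$\Theta(m,J)=\Lambda(m)^{-1}+\beta^2\chi(m)I-J .$$

With the regularized inverse $\varphi_\eta(s)=1/\max(s,\eta)$, define

$$\hat\Sigma(J)=\frac1n\sum_{k=1}^n\Big\{\hat m(x^k)\hat m(x^k)^T+\varphi_\eta\big(\Theta(\hat m(x^k),J)\big)\Big\}. \tag{3}$$

The exact score for $J_{ij}$ is $n\{S-\Sigma(J)\}_{ij}$. We replace it by $n\{S-\hat\Sigma(J)\}_{ij}$. Apart from the regularization, this is a Gaussian score for a model with one copy of the graph per cluster, in which the copy with center $m$ has concentration matrix $\Theta(m,J)$. All copies of an edge have the same parameter, so the model is of RCON type with known diagonal.

### 3.2 The Algorithm

Let $b(J)$ be the symmetric matrix with zero diagonal and

$$b(J)_{ij}=-p^{-1/2}V'_{c_{ij}}(\sqrt p\,J_{ij})+\frac np\{S-\hat\Sigma(J)\}_{ij}.$$

Let $\Pi$ clip eigenvalues to $[-3\beta,3\beta]$, and let $\operatorname{off}$ set the diagonal to zero. Starting from $J^{(0)}=0$, iterate

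$$J^{(k+1)}=\operatorname{off}\Pi\big\{J^{(k)}+h\,b(J^{(k)})+\sqrt{2h}\,G_k\big\},\qquad k=0,\dots,M-1. \tag{4}$$

The $G_k$ are independent symmetric matrices with zero diagonal and independent $N(0,1/p)$ entries above it. Each step needs at most $3^K+1$ eigendecompositions. For fixed tuning constants, the total cost is therefore $O(p^3)$ arithmetic operations.

### 3.3 Asymptotic Properties

**Theorem 1.** *Let $\alpha,\beta>0$ be arbitrary and assume (C). For every $\gamma>0$ there are constants $\eta,\delta,K,h,M$, not depending on $p$, for which (a) and (b) hold.*

*(a) The output of (4) can be coupled with an exact draw $\tilde J$ from the posterior of $J$ given $\mathcal D$ so that*

$$\limsup_p\ p^{-1}E\|J^{(M)}-\tilde J\|_F^2\le\gamma .$$

*(b) The average $\hat J$ of $\lceil9\beta^2/\gamma\rceil$ independent runs satisfies*

$$\limsup_p\ \big\{p^{-1}E\|\hat J-J\|_F^2-\mathcal R_p\big\}\le2\gamma .$$

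*(c) Moreover, for a finite constant $c$ depending only on the law of $w_e$,*

$$(\kappa_1+\alpha)^{-1}\le\liminf\mathcal R_p\le\limsup\mathcal R_p\le(\kappa_0+\alpha/c)^{-1}.$$

By (c), the Bayes risk is of order $1/(1+\alpha)$ at every temperature. Hence (b) attains it within a factor arbitrarily close to one. The theorem rests on the following description of the second moments.

**Theorem 2.** *Assume (C). For every $\gamma>0$ there are $\eta,\delta,K$ such that*

$$\limsup_p\ p^{-1}E\|\Sigma(J)-\hat\Sigma(J)\|_1\le\gamma .$$

Theorem 2 follows in turn from a linear response identity that needs neither (C) nor a perturbation. Let $x\sim\mu$ and $y_t=tx+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^p$. Let $m_t$ and $C_t$ be the mean and covariance of $x$ given $y_t$ and the disorder. Put

$$\mathcal E_t=\Lambda(m_t)\{\Theta(m_t,J)\,C_t-I\}.$$

**Theorem 3.** *For every $\beta>0$, every $T<\infty$, and every sequence $\varepsilon_p\to0$, including $\varepsilon_p=0$,*

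$$p^{-1}\int_0^TE\|\mathcal E_t\|_1\,dt\to0 .$$

## 4. REMARKS ON THE ASSUMPTIONS

The perturbation is used only to verify (C). Parisi's theory predicts that (C) also holds when $\beta>1$ and $\varepsilon_p=0$, but we do not prove this. The algorithm does not use $U$, and it is optimal even among estimators that know $U$.

The colors may be unobserved if the classes overlap enough. If $w_e\sim N(\theta_{c_e},\sigma^2)$ and the $\theta_c$ lie in an interval of length less than $2\sigma$, the marginal density satisfies our assumptions with a single color. Well-separated hidden classes, exact equality within classes, and external fields are not covered by Theorem 1.

The results are asymptotic. The proof gives no rate for the dependence of the tuning constants on $\gamma$.

## 5. CONCLUSION

For dense random binary networks, an intractable likelihood does not force a loss of accuracy. Up to terms that do not affect the limiting risk, the information in the sample is captured by a symmetry-constrained Gaussian graphical model on the clusters of observations. Bayes-optimal estimation then takes a bounded number of eigendecompositions and no simulation from the Ising model.

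## APPENDIX: PROOFS

The conditional law of $x$ given $y_t$ and the disorder is proportional to $\mu(x)e^{y_t\cdot x}$. Let $\mathcal F_t$ be generated by the disorder and $(y_s)_{s\le t}$. For an $\mathcal F_t$-Brownian motion $W$,

$$dy_t=m_t\,dt+dW_t,\qquad dm_t=C_t\,dW_t$$

(Eldan 2020; El Alaoui and Montanari 2022). Conditionally on the disorder,

$$E\int_0^\infty\|C_t\|_F^2\,dt\le p,\qquad EC_t\preceq I/t,\qquad I(x;y_t)\le tp/2. \tag{5}$$

The first bound is the Itô isometry. The second compares $m_t$ with the estimator $y_t/t$. The third is the capacity bound for a Gaussian channel. All three hold for any measure on the cube. We write $q_t=|m_t|^2/p$.

### A.1 Proof of Theorem 3

We first adapt the usual cavity argument to the conditional measures. Put

$$u=y_t+Jm_t-\beta^2\chi(m_t)m_t,\qquad r_i=m_{t,i}-\tanh u_i .$$

**Lemma 1.** $p^{-1}\sum_i\int_0^TEr_i^2\,dt\to0$.

*Proof.* Take $t$ uniform on $[0,T]$. The vertices are exchangeable and $|r_i|\le2$, so it suffices to prove that $r_p\to0$ in probability.

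Write $x=(\rho,x_p)$ and

$$H(x)=H_0(\rho)+x_p\{g(\rho)+g'(\rho)\},\qquad g(\rho)=\sum_{j<p}J_{pj}\rho_j .$$

Here $g'$ collects the terms of $\varepsilon_pU$ in which the index $p$ occurs an odd number of times. The processes $H_0,g,g'$ are independent, and $g'$ is centered Gaussian with variance at most $\varepsilon_p^2$.

Let $\nu\propto e^{H_0}$. Let $Q$ be the law obtained by drawing $\rho$ from $\nu$ and $x_p$ uniformly, with the laws of the disorder and of $B$ unchanged. The true law has density

$$\frac{e^{x_p(g+g')(\rho)}}{\nu(\cosh(g+g'))}\le e^{x_p(g+g')(\rho)}$$

with respect to $Q$. Under $Q$, $(g,g')$ is independent of $x$, so this density is bounded in $L^2(Q)$. It therefore suffices to prove convergence in $Q$-probability.

Let $[\,\cdot\,]$ denote averages under the measure proportional to $\nu(\rho)\exp(\sum_{j<p}y_{t,j}\rho_j)$. Let $m'$ and $C'$ be its mean and covariance, and put $v=\beta^2\operatorname{tr}C'/p$. Under $Q$ this measure is independent of $(g,g')$, and $\|C'\|_F/p\to0$ by (5). For independent draws $\rho,\tilde\rho$ from it,

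$$[\{(\rho-m')\cdot(\tilde\rho-m')\}^2]=\|C'\|_F^2,\qquad[\{(\rho-m')\cdot m'\}^2]\le p\|C'\|_F .$$

Since $|\rho|^2$ is constant, it follows that $\beta^2|\rho-m'|^2/p$ concentrates at $v$, and $\beta^2|\rho+\tilde\rho-2m'|^2/p$ at $2v$.

For vectors $z$ with bounded coordinates, $Ee^{g(z)}=\exp\{\beta^2|z|^2/(2p)+O(p^{-1/2})\}$. Computing two moments with respect to $g$ gives, for each real $a$,

$$[e^{ag(\rho-m')}]-e^{a^2v/2}\to0. \tag{6}$$

By convexity, (6) also holds after differentiation in $a$. Now

$$m_{t,p}=\frac{[\sinh(y_{t,p}+g+g')]}{[\cosh(y_{t,p}+g+g')]},\qquad(Jm_t)_p=\frac{[g\cosh(y_{t,p}+g+g')]}{[\cosh(y_{t,p}+g+g')]}.$$

We may drop $g'$, because the denominators are at least one and $E_Q[(1+|g|)e^{|g|}|e^{\pm g'}-1|]\to0$. The variable $z_0=y_{t,p}+g(m')$ is bounded in probability, so (6) gives

$$m_{t,p}=\tanh z_0+o(1),\qquad(Jm_t)_p=g(m')+v\tanh z_0+o(1).$$

Finally, the first $p-1$ coordinates of $m_t$ equal $[L\rho]$, where $L$ is the normalized factor $\cosh(y_{t,p}+g+g')$. Thus $|[L\rho]-m'|^2\le\|C'\|\,[L^2]=o(p)$, and so $v=\beta^2\chi(m_t)+o(1)$. Hence $u_p=z_0+o(1)$ and $r_p\to0$. ∎

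We now prove the theorem, dropping the index $t$. Let $C_i$ be the $i$th row of $C$ and $e_i$ the $i$th basis vector. Itô's formula gives $du_i=a_i\cdot dW+d_i\,dt$, where

$$a_i=e_i+(JC)_i-\beta^2\chi C_i+\frac{2\beta^2}pm_i\,Cm,\qquad d_i=m_i+\frac{\beta^2}pm_i\|C\|_F^2+\frac{2\beta^2}pC_i\cdot Cm .$$

Therefore $dr_i=\sigma_i\cdot dW+f_i\,dt$, with

$$\sigma_i=C_i-\operatorname{sech}^2(u_i)\,a_i,\qquad|f_i|\le|d_i|+|a_i|^2 .$$

Since $|Cm|\le\sqrt p\,\|C\|_F$, the sum $\sum_i(|a_i|^2+|\sigma_i|^2+|f_i|)$ is at most a constant times $p+(1+\|J\|^2)\|C\|_F^2$. By (5), there is a constant $c_T$ such that

$$\frac1p\sum_iE\int_0^T(|a_i|^2+|\sigma_i|^2+|f_i|)\,dt\le c_T. \tag{7}$$

Fix $\theta>0$. Define $\psi$ by $\psi''=1_{(-\theta,\theta)}$ and $\psi(0)=\psi'(0)=0$. Then $|\psi'|\le\theta$ and $0\le\psi(r_i)\le2\theta$. The Itô–Tanaka formula for $\psi(r_i)$ and (7) give

$$\frac1p\sum_iE\int_0^T1\{|r_i|<\theta\}\,|\sigma_i|^2dt\le2\theta(2+c_T).$$

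By Lemma 1, (7), and the Cauchy–Schwarz inequality, $p^{-1}\sum_iE\int_0^T1\{|r_i|\ge\theta\}|\sigma_i|\,dt\to0$. Since $\theta$ is arbitrary,

$$\frac1p\sum_iE\int_0^T|\sigma_i|\,dt\to0. \tag{8}$$

The $i$th row of $\mathcal E$ equals

$$\sigma_i+(\operatorname{sech}^2u_i-\Lambda_{ii})a_i+\frac{2\beta^2}p\Lambda_{ii}m_i\,Cm .$$

The last terms form a rank-one matrix of trace norm at most $2\beta^2\|C\|_F$. The trace norm of any matrix is at most the sum of the lengths of its rows, and $|\operatorname{sech}^2u_i-\Lambda_{ii}|\le2|r_i|$. Hence

$$\|\mathcal E\|_1\le\sum_i(|\sigma_i|+2|r_i||a_i|)+2\beta^2\|C\|_F .$$

The theorem follows from (8), Lemma 1, (7), and (5). ∎

### A.2 Overlaps and Proof of Proposition 1

**Lemma 2.** *For every $\delta>0$ there is $c_\delta>0$ such that $\mu^{\otimes2}(R\ge q_*+\delta)\le e^{-c_\delta p}$ with probability tending to one.*

*Proof.* We first show that

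$$\Gamma(q)<q\quad\text{for }q_*<q\le1. \tag{9}$$

On $[q_*,1]$ we have $\Phi(q,z)=\log\cosh z+\beta^2(1-q)/2$. There $\tanh Z_q$ is a martingale with quadratic variation $\beta^2\operatorname{sech}^4Z_q\,dq$. Thus

$$\Gamma'(q)=\beta^2E\operatorname{sech}^4Z_q,\qquad\Gamma''(q)=\beta^4E\{(6\tanh^2Z_q-2)\operatorname{sech}^4Z_q\}.$$

Fix $q>q_*$. By Girsanov's theorem and (2), the law of $Z$ on $[0,q]$ has density

$$\exp\int_0^q\zeta(s)\,d\Phi(s,\beta B_s)=\exp\Big\{\Phi(q,\beta B_q)-\int\Phi(s,\beta B_s)\,\zeta(ds)\Big\}$$

with respect to that of $\beta B$. The last integral is an even convex function of the path. By Prékopa's theorem, $Z_q$ therefore has density $\ell(z)\cosh z$, where $\ell$ is positive, even, and log-concave. In particular, $\ell$ is nonincreasing in $|z|$.

The function $k(z)=4\operatorname{sech}^3z-6\operatorname{sech}^5z$ is negative for $|z|<z_1$ and positive for $|z|>z_1$, where $\tanh^2z_1=1/3$. Its integral is $2\pi-9\pi/4<0$. Consequently

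$$\Gamma''(q)=\beta^4\int k\ell\le\beta^4\ell(z_1)\int k<0 .$$

By (F2), $\Gamma(q_*)=q_*$ and $\Gamma'(q_*)\le1$. This proves (9).

In (F3) we have $\Psi_0=2\Phi$. Differentiating the equation in $\lambda$ shows that $\partial_\lambda\Psi_\lambda$ is a martingale along the associated diffusion, with terminal value $N\in[-1,1]$. At $\lambda=0$ the diffusion is $Z$ and $N=\tanh^2Z_q$, so the derivative of $\Psi_\lambda(0,0)$ there is $\Gamma(q)$. Differentiating again gives

$$\partial_\lambda^2\Psi_\lambda(0,0)\le E(1-N^2)+\operatorname{var}N\le1 .$$

With $\lambda=q-\Gamma(q)$, the bound in (F3) is therefore at most $2\mathcal P-\{q-\Gamma(q)\}^2/2$.

By Jensen's inequality, the perturbation changes the normalized expected free energies by $O(\varepsilon_p^2)$. Each log partition function is $2/\sqrt p$-Lipschitz in each $w_e$. Martingale differences in the $w_e$ and Gaussian concentration in $U$ show that it is sub-Gaussian about its mean with variance proxy $O(p)$. The lemma follows from (F1), (9), and a union bound over the at most $p+1$ values of $q$. ∎

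*Proof of Proposition 1.* If $\beta\le1$, then $q_*=0$ and the set in (C) is the whole cube.

In general, $\zeta_\varepsilon\to\zeta$ weakly as $\varepsilon\to0$, because the Parisi functionals converge uniformly and the limit has a unique minimizer. For $\delta>0$, choose a continuous $g$ with values in $[0,1]$ that vanishes on $[-1,q_*-\delta]$ and is positive at $q_*$. Then $a=\int g\,d\zeta>0$.

Let $f$ be the indicator that $R(x,x^l)\le q_*-\delta$ for all $l\le K$, and put $P_K=Ef$. Then $fg_l=0$ for $l\le K$, and $P_{K+1}\le P_K-Efg_{K+1}$. Apply (F4) and a diagonal argument over $K$ and rational $\delta$. If $\varepsilon_p$ decreases slowly enough,

$$P_{K+1}\le\Big(1-\frac a{K+1}\Big)P_K+o(1).$$

Thus $\limsup_pP_K\to0$ as $K\to\infty$. For $K\ge2$, the probability that $\mu\{x':R(x,x')>q_*-\delta\}\le1/K$ is at most $(1-1/K)^{-K}P_K\le4P_K$. This gives (C). ∎

### A.3 Proof of Theorem 2

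In this subsection, $x$ is drawn independently of the sample given the disorder, and $t=t_p\in[\tau,2\tau]$ is deterministic. The symbol $o(1)$ refers to the limit $p\to\infty$ followed by $\tau\to0$, with the other constants fixed.

**Lemma 3.** *Under (C), $E|q_t-q_*|=o(1)$. Moreover, for every $\delta>0$ there is $K$ such that*

$$E|\hat m(x)-m_t|\le\{5\sqrt\delta+o(1)\}\sqrt p .$$

*Proof.* Let $x'$ be a conditionally independent copy of $x$ given $\mathcal F_t$. Given the disorder, the law of $(x,x')$ has relative entropy at most $tp/2$ with respect to $\mu^{\otimes2}$, by (5) and data processing. Lemma 2 and the entropy inequality give, for each $\theta>0$,

$$\limsup_pP\{R(x,x')\ge q_*+\theta\}\le\tau/c_\theta .$$

Since $q_t=E\{R(x,x')\mid\mathcal F_t\}$, we obtain

$$E(q_t-q_*)_+=o(1). \tag{10}$$

Write $a=\#A(x)$. Given $x$ and the disorder, $a$ is binomial. By (C), we can choose $K$ with $\limsup_pE(1+a)^{-1/2}\le\sqrt\delta$.

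Give each of $x^1,\dots,x^K$ its own Brownian motion, and let $m^l$ be its conditional mean at time $t$. The bound $EC_t\preceq I/t$ and conditional independence show that, in $L^2$ as $p\to\infty$,

$$R(x,x^l)-m_t\cdot m^l/p\to0,\qquad(x^l-m^l)\cdot(x^{l'}-m^{l'})/p\to0\quad(l\ne l').$$

Applying (10) to $m^l$ and then to $m_t$, we find for $l\in A(x)$ that

$$0\le|m_t-s_lm^l|^2/p\le q_t-q_*+2\delta+o(1)\le2\delta+o(1) \tag{11}$$

in probability. The set $A(x)$ is empty with limiting probability at most $\sqrt\delta$, and $\delta$ is arbitrary. So (10) and (11) prove the first claim.

For the second claim, write

$$(1+a)\{\hat m(x)-m_t\}=\sum_{l\in A(x)}s_l(x^l-m^l)+\sum_{l\in A(x)}(s_lm^l-m_t)-m_t .$$

The terms of the first sum are asymptotically orthogonal and have length at most $2\sqrt p$. With (11), this gives

$$|\hat m(x)-m_t|/\sqrt p\le\sqrt{2\delta}+3(1+a)^{-1/2}+o(1).$$

All terms are bounded, so we may take expectations. ∎

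By Theorem 3, we can choose $t_p\in[\tau,2\tau]$ with $p^{-1}E\|\mathcal E_t\|_1\to0$. We fix such a choice.

**Lemma 4.** *Under (C), there is a function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0$ such that*

$$p^{-1}E\|C_t-\varphi_\eta(\Theta(m_t,J))\|_1\le\omega(\eta)+o(1).$$

*Proof.* The norm is at most $p(1+1/\eta)$, so we may restrict to the event $\|J\|\le3\beta$. Write $\Theta=\Theta(m_t,J)$ and $C=C_t$. Then $\Theta\succeq-3\beta I$.

Suppose $f(s)$ and $sf(s)$ are bounded on $[-3\beta,\infty)$. Then $f(\Theta)\Lambda^{-1}=f(\Theta)(\Theta+J-\beta^2\chi I)$ has bounded operator norm. Multiplying $\mathcal E_t$ by this matrix gives

$$\|f(\Theta)\Theta C-f(\Theta)\|_1=o(p) \tag{12}$$

in expectation. Apply (12) to the spectral projections $P=1\{\Theta<\eta\}$ and $P_0=1\{\Theta\le0\}$, and take traces. Since $C\succeq0$ and $\operatorname{tr}C\le p$,

$$\operatorname{tr}P\le\eta p+o(p),\qquad\operatorname{tr}P_0=o(p).$$

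By (12) again, $\|P_0\Theta C\|_1=o(p)$.

Now $1-s\varphi_\eta(s)=k(s)-\eta^{-1}s1\{s\le0\}$, where $k(s)=(1-s_+/\eta)_+$ lies between $0$ and $1\{s<\eta\}$. Thus (12) with $f=\varphi_\eta$ yields

$$\|C-\varphi_\eta(\Theta)\|_1\le\|k(\Theta)C\|_1+o(p).$$

To bound the right side, put $t_1=\sqrt\eta$ and take $2\tau<t_1$. Define

$$\bar C=\frac1{t_1}\int_{t_1}^{2t_1}E(C_s\mid\mathcal F_t)\,ds .$$

By (5), $E\|\bar C\|_F^2\le p/t_1$. By the law of total covariance, $C-\bar C\succeq0$ and $E\operatorname{tr}(C-\bar C)\le p\,E(q_{2t_1}-q_t)$. Also,

$$\|k(\Theta)C\|_1\le(\operatorname{tr}P)^{1/2}\|\bar C\|_F+\operatorname{tr}(C-\bar C).$$

Since $Eq_t=q_*+o(1)$, the lemma holds with

$$\omega(\eta)=\eta^{1/4}+\limsup_p|Eq_{2\sqrt\eta}-q_*| .$$

This tends to zero by Lemma 3. ∎

We also need continuity in $m$. On the event $\|J\|\le3\beta$, put $G=(\Theta(m,J)+3\beta I)^{-1}$, so that $0\prec G\preceq I$. Use primes for the same quantities at $m'$. Then

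$$G-G'=(G\Lambda^{-1})(\Lambda-\Lambda')(\Lambda'^{-1}G')+\beta^2(\chi'-\chi)GG' ,$$

and $G\Lambda^{-1}=I-G\{(3\beta+\beta^2\chi)I-J\}$ is bounded. So $m\mapsto G$ is Lipschitz in $\|\cdot\|_F$, uniformly in $p$. Since $\varphi_\eta(\Theta)$ is a Lipschitz function of $G$, the matrix $F(m)=mm^T+\varphi_\eta(\Theta(m,J))$ satisfies

$$\|F(m)-F(m')\|_1\le L_\eta\sqrt p\,|m-m'|$$

for a constant $L_\eta$ not depending on $p$.

Conditionally on the disorder and on $x^1,\dots,x^K$, the mean of $m_tm_t^T+C_t$ is $\Sigma(J)$. Jensen's inequality and Lemmas 3 and 4 now give

$$\limsup_p\ p^{-1}E\|\Sigma(J)-\langle F(\hat m(x))\rangle\|_1\le\omega(\eta)+5L_\eta\sqrt\delta .$$

Under the same conditioning, $F(\hat m(x))$ takes at most $3^K$ values, each of trace norm at most $p(1+1/\eta)$. Their sample frequencies differ from their probabilities by $O(n^{-1/2})$ in mean. Hence $p^{-1}E\|\hat\Sigma(J)-\langle F(\hat m(x))\rangle\|_1\to0$. Choosing first $\eta$, then $\delta$, then $K$ proves Theorem 2. ∎

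### A.4 Proof of Theorem 1

*Part (a).* Choose $\eta,\delta,K$ so that Theorem 2 holds with accuracy $\gamma'$, to be fixed below. Let $b_*$ be defined like $b$, with $\Sigma$ in place of $\hat\Sigma$. Consider the diffusion

$$dJ_s=b_*(J_s)\,ds+\sqrt2\,d\mathcal W_s,\qquad J_0=J .$$

Here $\mathcal W$ is symmetric with zero diagonal, and its entries above the diagonal are new independent Brownian motions of variance $s/p$.

In the coordinates $w_e$, this is the Langevin diffusion of the posterior given $(\mathcal D,U)$, started in equilibrium. Therefore $(J_s,\mathcal D,U)$ has the law of $(J,\mathcal D,U)$ for every $s$, and Theorem 2 applies at $J_s$. Deleting a diagonal at most doubles the trace norm, so

$$E\|b_*(J_s)-b(J_s)\|_1\le\{2\alpha\gamma'+o(1)\}\,p. \tag{13}$$

The diffusion is reversible. By the spectral theorem, each coordinate $w_e$ has mean square increment at most $2|s-s'|$. Thus

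$$E\|J_s-J_{s'}\|_F^2\le2|s-s'|\,p. \tag{14}$$

The function $\varphi_\eta$ is nonincreasing and $\eta^{-2}$-Lipschitz. So $\hat\Sigma$ is the gradient of a convex function of $J$ and is $\eta^{-2}$-Lipschitz. On symmetric matrices with zero diagonal, $-b$ is therefore the gradient of a $\kappa_0$-strongly convex function. For large $p$ it is $L$-Lipschitz, with $L=\kappa_1+2\alpha\eta^{-2}$. If $h\le1/L$, the map $\mathcal T(J)=J+hb(J)$ is then a contraction with factor $1-\kappa_0h$.

Run (4) with $\sqrt h\,G_k=\mathcal W_{(k+1)h}-\mathcal W_{kh}$, and let $Y$ be the argument of $\Pi$ at step $k$. Then

$$J_{(k+1)h}-Y=\mathcal T(J_{kh})-\mathcal T(J^{(k)})+D_1+D_2,$$

where

$$D_1=\int_{kh}^{(k+1)h}\{b(J_s)-b(J_{kh})\}\,ds,\qquad D_2=\int_{kh}^{(k+1)h}\{b_*(J_s)-b(J_s)\}\,ds .$$

Put $\Delta=\Pi(J_{(k+1)h})-\Pi(Y)$, so that $\|\Delta\|\le6\beta$. The map $\Pi$ is the Frobenius projection on a convex set, and hence $\|\Delta\|_F^2\le\operatorname{tr}\{\Delta(J_{(k+1)h}-Y)\}$. Using $\operatorname{tr}(\Delta D_2)\le6\beta\|D_2\|_1$, we obtain

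$$\begin{aligned}\|\Delta\|_F^2&\le\|\mathcal T(J_{kh})-\mathcal T(J^{(k)})+D_1\|_F^2+12\beta\|D_2\|_1\\&\le(1-\kappa_0h)\|J_{kh}-J^{(k)}\|_F^2+\frac{\|D_1\|_F^2}{\kappa_0h}+12\beta\|D_2\|_1 .\end{aligned}$$

By (14), $E\|D_1\|_F^2\le2L^2h^3p$. Moreover $E\|J_s-\Pi(J_s)\|_F^2=o(p)$, and $\operatorname{off}$ is nonexpansive and fixes $J_s$. With (13), the quantities $d_k=\limsup_pp^{-1}E\|J_{kh}-J^{(k)}\|_F^2$ satisfy

$$d_{k+1}\le(1-\kappa_0h)d_k+2L^2h^2/\kappa_0+24\alpha\beta\gamma'h,\qquad d_0=\beta^2 .$$

Therefore

$$d_M\le(1-\kappa_0h)^M\beta^2+2L^2h/\kappa_0^2+24\alpha\beta\gamma'/\kappa_0 .$$

Choose $\gamma'$, then $h$, then $M$ to make this at most $\gamma$, and take $\tilde J=J_{Mh}$.

*Part (b).* By (a) and Jensen's inequality,

$$E\|E(J^{(M)}\mid\mathcal D)-E(J\mid\mathcal D)\|_F^2\le\{\gamma+o(1)\}\,p. \tag{15}$$

Since $\|J^{(M)}\|_F^2\le9\beta^2p$, the total conditional variance of $\hat J$ is at most $\gamma p$. The excess risk equals $p^{-1}E\|\hat J-E(J\mid\mathcal D)\|_F^2$, and (b) follows.

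*Part (c).* The Fisher information for $w_e$ is $(n/p)\operatorname{var}_\mu(x_ix_j)\le n/p$, and the prior information is at most $\kappa_1$. The van Trees inequality gives the lower bound.

For the upper bound, note that $\tilde J$ is also a posterior draw given $(\mathcal D,U)$. So (15) holds with $E(J\mid\mathcal D,U)$ in place of $E(J\mid\mathcal D)$. Since $\gamma$ is arbitrary, revealing $U$ changes the Bayes risk by $o(1)$.

Let $\mathcal I$ be the covariance matrix of $(x_ix_j)_{i<j}$ under $\mu$. Given $(\mathcal D,U)$, the Brascamp–Lieb inequality bounds the variance of $w_e$ by the posterior mean of $\{(\kappa_0I+n\mathcal I/p)^{-1}\}_{ee}$. For $e=(i,j)$, put

$$\psi(x)=\frac{x_ix_j}{4\,\mu(x_i,x_j\mid x_k,\ k\ne i,j)} .$$

This function has mean zero, covariance one with $x_ix_j$, and covariance zero with every other pair product. Thus $v_e^2\le\langle\psi^2\rangle\,v^T\mathcal Iv$ for all $v$. It follows that

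$$\{(\kappa_0I+n\mathcal I/p)^{-1}\}_{ee}\le\Big(\kappa_0+\frac n{p\langle\psi^2\rangle}\Big)^{-1}.$$

The right side is concave and increasing in $\langle\psi^2\rangle$, so it remains to bound $E\langle\psi^2\rangle$.

Write $H=H_0+g_1x_i+g_2x_j+g_3x_ix_j$, where $H_0$ and the $g_l$ are functions of the other variables. Put $s=|g_1|+|g_2|+|g_3|$. Then $|\psi|\le e^{2s}$. The other variables have density at most $e^s$ with respect to the measure proportional to $e^{H_0}$. That measure is independent of the $g_l$, whose values are sub-Gaussian uniformly in $p$. Hence $E\langle\psi^2\rangle\le\max_xEe^{5s(x)}\le c$. ∎
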